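\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\fK}{\mathcal{K}}
\newcommand{\fI}{\mathcal{I}}
\newcommand{\fM}{\mathcal{M}}
\newcommand{\der}{\mathfrak{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{The Shape of Data and the Rigidity of Covariance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a probability measure on $\real^d$ is not supported in a hyperplane, the inverse of its Gaussian covariance tensor field is a complete Riemannian metric. D\'{i}az Mart\'{i}nez, M\'{e}moli and Mio asked how this metric is related to the shape of the measure. We prove that, for $d\geq 2$, the abstract Riemannian manifold obtained from a finite dataset at any single scale determines the dataset up to a rigid motion, among all finite measures. In fact, every isometry is a rigid motion, and an arbitrarily small piece of the manifold suffices. No general position assumption is made. The same conclusion holds, at all scales simultaneously, for a residual set of probability measures. We also prove that two non-congruent measures with finite exponential moments have isometric metrics at only finitely many scales above any positive threshold. For such measures the multiscale family of manifolds is therefore a complete invariant of shape. Localization is essential: without it, every measure yields hyperbolic space.
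\end{abstract}

\end{frontmatter}

\section{Introduction}

A common way of describing the shape of Euclidean data is to replace the ambient metric with a Riemannian metric adapted to the data. Distances, geodesics and curvature then serve as descriptors. All of them depend only on the isometry type of the resulting manifold, so one would like to know how much of the data this isometry type retains.

D\'{i}az Mart\'{i}nez, M\'{e}moli and Mio \cite{dmm} associate with a probability measure $\alpha$ on $\real^d$ a multiscale covariance tensor field $\Sigma_\alpha(x,\sigma)$, which records the second moments of $\alpha$ about $x$ as seen through a window of size $\sigma$. In their concluding section they suggest the metric $\Sigma_\alpha^{-1}(\cdot,\sigma)$ as a formal notion of shape and ask how it is related to $\alpha$. We answer this question for the Gaussian kernel by showing that, in considerable generality, the manifold determines the measure up to a rigid motion.

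The tensor field, written in Euclidean coordinates, determines $\alpha$ by Fourier inversion \cite[Section 5]{dmm}. An abstract manifold, however, comes without coordinates, and everything may be lost with them. For $d=1$, all covariance metrics are isometric to the line. In any dimension, if the window is removed, they are all isometric to hyperbolic space (Example \ref{E:hyperbolic}). Nor does a count of equations suggest uniqueness. The Gaussian field is built from one scalar function, the smoothed density, so in the plane an isometry between two covariance metrics amounts to three equations for four unknown functions.

Metrics defined by inverse local covariance have been used widely. Singer and Coifman \cite{singer} employ them to recover latent coordinates, and Berry and Sauer \cite{berry} show that the second moments of a local kernel define a geometry in the limit of large data. Arvanitidis et al.\ \cite{land} build a statistical model on a diagonal, regularized form of the metric studied here. Bamberger et al.\ \cite{bamberger} show that a related tensor recovers the metric of a submanifold supporting the data as the scale tends to zero. Uniqueness results are known in other settings. Balov \cite{balov} recovers distributions on a given manifold from their covariance fields. Tojo and Yoshino \cite{tojo} recover exponential families from their Hessian structures, which include the affine coordinates. Boutin and Kemper \cite{bk} show that the distribution of distances determines generic point configurations, though not all of them, and Boutin et al.\ \cite{bkw} extend this to generic Gaussian mixtures. We know of no earlier result that recovers a measure from the isometry type of its covariance metric.

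\paragraph{Contributions and Organization of the paper}

Section \ref{S:metrics} introduces covariance metrics. Section \ref{S:finite} contains the main result, Theorem \ref{T:finite}: at every scale, any isometry from the manifold of a finite dataset to the manifold of an arbitrary finite measure is a rigid motion that matches the two measures. The proof uses curvature invariants as coordinates, following Cartan's approach to equivalence problems (cf.\,\cite{olver}), and a device for derivations of exponential fields that goes back to Ax \cite{ax}. In Section \ref{S:generic} we deduce that generic probability measures are equally rigid and that the recovery is stable. Section \ref{S:scales} removes all finiteness and genericity assumptions for measures with light tails, at the cost of a discrete set of scales. The argument there is independent of Theorem \ref{T:finite} and treats the metric as a deformation of hyperbolic space. Section \ref{S:summary} states what remains open.

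\section{Covariance Metrics} \label{S:metrics}

\subsection{Preliminaries}

Throughout, $d\geq 2$, and rigid motions include reflections. We write $x\cdot y$ for the Euclidean inner product and its bilinear extension to $\cplx^d$. We identify $x\otimes y$ with the matrix $xy^T$ and put $x\odot y=\frac12(x\otimes y+y\otimes x)$.

A field $S$ of positive definite matrices is regarded as an inner product on covectors. The curvature and the isometries of $S$ are those of the Riemannian metric $S^{-1}$. Thus, a diffeomorphism $\Phi$ is an isometry from $S$ to $S'$ if
\begin{equation} \label{E:isometry}
D\Phi\, S\, D\Phi^T=S'\circ\Phi .
\end{equation}
The Lie derivative along a vector field $Y$ is $\lie_YS=(Y\cdot\nabla)S-DY\,S-S\,DY^T$. In particular, $\lie_Y(V\otimes V)=2\,[Y,V]\odot V$.

\subsection{The Covariance Manifold}

A finite positive Borel measure $\alpha$ on $\real^d$ is \emph{full} if it is not supported in an affine hyperplane. Its Gaussian covariance tensor field \cite{dmm} is
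\begin{equation}
\Sigma_\alpha(x,\sigma)=\frac{1}{(2\pi\sigma^2)^{d/2}}\int (x-y)\otimes(x-y)\,e^{-\|x-y\|^2/2\sigma^2}\,\alpha(dy).
\end{equation}
This tensor is non-singular at every $x$ precisely when $\alpha$ is full.

\begin{definition}
The \emph{covariance manifold} $M_\alpha(\sigma)$ of a full measure $\alpha$ is $\real^d$ with the metric $\Sigma_\alpha^{-1}(\cdot,\sigma)$. We call $\alpha$ \emph{rigid} if, for every $\sigma>0$ and every full measure $\beta$, each isometry $\Phi\colon M_\alpha(\sigma)\to M_\beta(\sigma)$ is a rigid motion with $\Phi_\ast\alpha=\beta$.
\end{definition}

A common constant factor has no effect on \eqref{E:isometry}. We therefore put $t=\sigma^{-2}$ and work with $S_\alpha(x,t)=(2\pi\sigma^2)^{d/2}\,\Sigma_\alpha(x,\sigma)$.

\begin{lemma} \label{L:basic}
If $\alpha$ is full, then $S_\alpha$ is real analytic on $\real^d\times(0,\infty)$ and each $S_\alpha(\cdot,t)$ extends to an entire function of finite order. For every $T>0$ there is $c>0$ such that, for $0<t\leq T$,
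\[
c\,e^{-t\|x\|^2}(I+x\otimes x)\leq S_\alpha(x,t)\leq t^{-1}\alpha(\real^d)\, I .
\]
\end{lemma}

\begin{proof}
The integral converges locally uniformly for complex $x$ and $\operatorname{Re}t>0$. For fixed $t>0$ it is $O(e^{t\|\operatorname{Im}x\|^2})$. The upper bound follows from $r^2e^{-tr^2/2}\leq 1/t$. For the lower bound, restrict $\alpha$ to a ball on which it is full. On this ball $e^{-t\|x-y\|^2/2}\geq c'e^{-t\|x\|^2}$, and the $L^2$ norm of the affine function $y\mapsto p\cdot x-p\cdot y$ is comparable to $\|p\|+|p\cdot x|$.
\end{proof}

\begin{remark} \label{R:analytic}
By Lemma \ref{L:basic}, covariance manifolds are complete, simply connected and real analytic. We use the following facts about such manifolds \cite[Chapter VI, Sections 6 and 7]{kn}.
\begin{itemize}
\item[(i)] Isometries are analytic, and an isometry between connected open subsets extends to a global isometry.
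\item[(ii)] Two such manifolds are isometric if each has an orthonormal frame, at some point, such that the curvature tensors and all their covariant derivatives have the same components in these frames.
\end{itemize}
\end{remark}

\begin{example}[No window] \label{E:hyperbolic}
Let $\alpha$ be a full probability measure with mean zero and covariance $C$. At $t=0$ we obtain $S_0=C+x\otimes x$. In the coordinates $z=C^{-1/2}x$ its inverse is $I-z\otimes z/(1+\|z\|^2)$, the metric of the hyperboloid $z_0=(1+\|z\|^2)^{1/2}$ in Minkowski space. Hence the manifold is hyperbolic space, whatever $\alpha$ is. Isometries of the hyperboloid are linear, so the isometries from $C+x\otimes x$ to $C'+x\otimes x$ are the maps
\begin{equation} \label{E:lorentz}
x\mapsto Lx+\omega(x)\,b,\qquad LCL^T=C'+b\otimes b,
\end{equation}
where $\omega(x)=(1+x\cdot C^{-1}x)^{1/2}$. For each $b\in\real^d$, $\omega b$ is a Killing field of $S_0$.
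\end{example}

\section{Rigidity of Finite Data} \label{S:finite}

\begin{theorem}[Rigidity at Every Scale] \label{T:finite}
Every full measure with finite support is rigid.
\end{theorem}

The competing measure $\beta$ is not assumed to be discrete or to have any moments. Together with Remark \ref{R:analytic}, the theorem has the following immediate consequence.

\begin{corollary}
Let $\alpha$ be full and finitely supported, and let $\sigma>0$. The isometry group of $M_\alpha(\sigma)$ is the group of rigid motions that preserve $\alpha$. Any non-empty open subset of $M_\alpha(\sigma)$ determines $\alpha$ up to a rigid motion, among all full measures. So do the curvature tensor and its covariant derivatives at any one point.
\end{corollary}

The idea of the proof is that the Euclidean coordinates are algebraic functions of the curvature invariants. This lets us continue an isometry to $\cplx^d$, where growth estimates force it to be linear.

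Dilating both measures, we assume in this section that $t=1$. Let $\alpha=\sum_{i=1}^n w_i\delta_{y_i}$, with $w_i>0$ and distinct $y_i$. Then
\begin{equation}
S=S_\alpha=\sum_{i=1}^n V_i\otimes V_i,\quad V_i=\sqrt{W_i}\,(x-y_i),\quad W_i=w_ie^{-\|x-y_i\|^2/2}.
\end{equation}
Let $\Lambda$ be the additive group generated by the vectors $y_i-y_j$. Choose $\theta\in\real^d$ such that $v\mapsto\theta\cdot v$ is injective on $\Lambda$, and use it to order $\Lambda$. After relabeling and translating, $0=y_1>y_2>\dots>y_n$. We work in the function fields
\[
\fK=\real(x,W_1,\dots,W_n)\quad\text{and}\quad \fK_0=\real(x,\,e^{v\cdot x}:v\in\Lambda)\subset\fK .
\]
Both are closed under differentiation. The entries of $S$ and all their derivatives lie in $W_1\fK_0$.

\subsection{Curvature Invariants}

Let $R$ be the scalar curvature of $S$ and let $\kappa_2,\dots,\kappa_d$ be the principal curvatures of the level sets of $R$. Put
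\[
I_1=R,\qquad I_{k+1}=(\kappa_2^k+\dots+\kappa_d^k)^2,\quad 1\leq k\leq d-1 .
\]
These isometry invariants are defined where $dR\neq0$. Each is a universal rational function of $S$ and its derivatives, homogeneous under multiplication of $S$ by constants. Hence $I_k\in W_1^{m_k}\fK_0$ for some integer $m_k$.

\begin{lemma} \label{L:independent}
Neither $dR$ nor $dI_1\wedge\dots\wedge dI_d$ vanishes identically.
\end{lemma}

\begin{proof}
Each claim says that some polynomial in $S$ and its derivatives is not zero. Such a polynomial is a finite sum of terms $P_{m,v}(x)W_1^me^{v\cdot x}$, and it vanishes only if all the polynomials $P_{m,v}$ do. Replace $w_i$ by $\epsilon_i^2w_i$, where $\epsilon_i=e^{\tau\theta\cdot y_i}$. This multiplies $P_{m,v}$ by $e^{2\tau\theta\cdot v}$. It therefore suffices to prove the lemma for the new weights as $\tau\to\infty$. Note that $\epsilon_1=1$ and $\epsilon_{i+1}/\epsilon_i\to0$.

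Let $i_1=1$ and, for $2\leq k\leq d$, let $i_k$ be the first index such that $y_{i_k}$ is not in the affine span of $y_{i_1},\dots,y_{i_{k-1}}$. Off the hyperplane through these $d$ points, the fields $e_k=\epsilon_{i_k}V_{i_k}$ form a frame. Every other $\epsilon_iV_i$ is a combination of the $e_k$ with $i_k<i$, whose coefficients are $\epsilon_i/\epsilon_{i_k}$ times fixed smooth functions. So the Gram matrix of the frame tends to the identity in $C^\infty_{\rm loc}$. A direct calculation gives
\[
[V_i,V_j]=\left(1+\tfrac12(x-y_i)\cdot(x-y_j)\right)\left(\sqrt{W_j}\,V_i-\sqrt{W_i}\,V_j\right).
\]
Thus the structure functions of the frame converge to those of the relations $[e_1,e_l]=-\lambda_le_l$ and $[e_k,e_l]=0$, for $k,l\geq2$, where
\[
\lambda_l=\sqrt{W_1}\left(1+\tfrac12\,x\cdot(x-y_{i_l})\right).
\]
Moreover, $e_1=V_1$ and $e_l\to0$ for $l\geq 2$. By Koszul's formula, the connection and the curvature in this frame converge in $C^\infty_{\rm loc}$ to the expressions valid for a warped product $dr^2+\sum_l f_l(r)^2d\vartheta_l^2$ with $\partial_r=V_1$ and $f_l'/f_l=\lambda_l$. In particular,
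\[
R\to R_\infty=-2\sum_l\left(V_1\lambda_l+\lambda_l^2\right)-\sum_{k\neq l}\lambda_k\lambda_l .
\]
The function $R_\infty$ is $W_1$ times a polynomial and equals $-d(d-1)w_1$ at the origin. It is thus non-constant on rays, so $V_1R_\infty\not\equiv0$. This proves the first claim. Where $V_1R_\infty\neq0$, the principal curvatures converge to $\lambda_2,\dots,\lambda_d$, up to a common sign.

The functions $\rho=\|x\|^2,\lambda_2,\dots,\lambda_d$ are local coordinates off the hyperplane, because $x,y_{i_2},\dots,y_{i_d}$ are linearly independent there. In these coordinates the limits of $I_2,\dots,I_d$ are independent functions of the $\lambda_l$ alone. Finally,
\[
V_1\lambda_l=(1-\rho/2)\sqrt{W_1}\,\big(\lambda_l-\sqrt{W_1}\big),\qquad W_1=w_1e^{-\rho/2},
\]
shows that $\partial R_\infty/\partial\rho\not\equiv0$. So the limit of $dI_1\wedge\dots\wedge dI_d$ is not zero.
\end{proof}

\subsection{Infinitesimal Rigidity}

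We next show that a change of the weights cannot be undone by an infinitesimal change of coordinates with components in $\fK_0$.

\begin{lemma} \label{L:infinitesimal}
Let $Y\in\fK_0^d$ and $c_1,\dots,c_n\in\real$ satisfy
\begin{equation} \label{E:flex}
\lie_YS+\sum_i c_i\,V_i\otimes V_i=0 .
\end{equation}
Then $c_1=\dots=c_n=0$.
\end{lemma}

\begin{proof}
A non-zero element of $\fK_0$ has a leading term $Q(x)e^{v\cdot x}$ with $Q$ rational, namely the ratio of the terms with largest exponent in its numerator and denominator. We call $v$ its order. Differentiation does not increase the order. We divide \eqref{E:flex} by $W_1$ and compare orders. The tensor $V_i\otimes V_i/W_1$ has order $y_i$, and
\[
[Z,V_1]=\sqrt{W_1}\,\mathcal BZ,\qquad \mathcal BZ=Z-(x\cdot\nabla)Z-\tfrac12(x\cdot Z)\,x .
\]

\emph{Claim.} If $Z=Q(x)e^{v\cdot x}\neq0$, with $Q$ a rational vector field, and $\mathcal BZ=cx$ for a constant $c$, then $c=0$, $v=0$, $x\cdot Z=0$, and $Z$ is homogeneous of degree one.

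Indeed, along rays, $\zeta=x\cdot Z/\|x\|^2$ satisfies $r\zeta'+\frac12r^2\zeta=-c$. If $c\neq0$, then $v=0$ and $\zeta$ is rational on a generic line through the origin. The equation excludes poles of $\zeta$ in $\cplx$, and a comparison of degrees excludes polynomials. So $c=0$, and $\zeta$ is a multiple of $e^{-r^2/4}$ on each ray. This forces $\zeta=0$. Then $(x\cdot\nabla)Z=Z$, and the claim follows.

If $Y$ had positive order, $\mathcal B$ would annihilate its leading term, contrary to the claim. So $Y=Y_0+Y'$, with $Y_0$ rational and $Y'$ zero or of negative order. The terms of order zero give $\mathcal BY_0=-\frac12c_1x$. Whether or not $Y_0$ vanishes, we conclude that $c_1=0$, $[Y_0,V_1]=0$, $x\cdot Y_0=0$, and $Y_0$ is homogeneous of degree one.

Let $i\geq2$ and suppose that $c_j=0$ and $[Y_0,V_j]=0$ for all $j<i$. The order of $Y'$ is at most $y_i$, since otherwise $\mathcal B$ would annihilate its leading term. In order $y_i$, the field $Y'$ contributes only a symmetric product with $x$. So $V_i\odot(2[Y_0,V_i]+c_iV_i)$ vanishes modulo $x$, which means that $2[Y_0,V_i]+c_iV_i$ is parallel to $x$. The properties of $Y_0$ give
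\[
[Y_0,V_i]=\sqrt{W_i}\left(\tfrac12(y_i\cdot Y_0)(x-y_i)+(y_i\cdot\nabla)Y_0\right).
\]
Hence $2(y_i\cdot\nabla)Y_0-c_iy_i-(y_i\cdot Y_0)\,y_i$ is parallel to $x$. The last term has degree one and the others have degree zero, so $y_i\cdot Y_0=0$. Differentiating this identity and $x\cdot Y_0=0$ along $y_i$, we find that $(y_i\cdot\nabla)Y_0$ is orthogonal to $x$ and $y_i$. It also lies in their span, so it vanishes. Therefore $c_i=0$ and $[Y_0,V_i]=0$, which completes the induction.
\end{proof}

Let $\fI$ be the smallest subfield of $\fK$ that contains $\real$ and $I_1,\dots,I_d$ and is closed under the pairing $(\phi,\psi)\mapsto S(d\phi,d\psi)$. Its elements are isometry invariants.

\begin{proposition} \label{P:algebraic}
The field $\fK$ is algebraic over $\fI$.
\end{proposition}

\begin{proof}
Otherwise the $\fK$-vector space $\mathcal D$ of derivations of $\fK$ that vanish on $\fI$ is non-zero. Write $\der\in\mathcal D$ as $\der=Y\cdot\nabla+\der_0$, where $Y=\der x$. Then $\der_0x=0$ and $\der_0W_i=c_i(\der)W_i$, with
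\[
c_i(\der)=\der W_i/W_i+\der\left(\|x-y_i\|^2/2\right).
\]
If all $c_i(\der)$ vanish, then $\der=Y\cdot\nabla$, and $Y=0$ by Lemma \ref{L:independent}. Choose $\der\neq0$ with as few non-zero $c_i(\der)$ as possible, and scale it so that one of them equals $1$.

The derivation $\partial=S(dI_k,\cdot)$ preserves $\fI$, so $[\partial,\der]\in\mathcal D$. Since $c_i$ is a closed differential form that vanishes on $\partial$, we have $c_i([\partial,\der])=\partial\,c_i(\der)$. By minimality, $\partial\,c_i(\der)=0$ for all $i$. As this holds for each $k$, Lemma \ref{L:independent} shows that the $c_i=c_i(\der)$ are real constants. Consequently, $\der_0$ commutes with the partial derivatives and preserves $\fK_0$.

The field $Y$ solves the linear system $Y\cdot\nabla I_k/I_k=-\der_0I_k/I_k$, which is non-singular and has coefficients in $\fK_0$. So $Y\in\fK_0^d$. Finally, using $\der I_k=0$,
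\[
0=\der\big(S(dI_k,dI_l)\big)=(\lie_YS+\der_0S)(dI_k,dI_l)
\]
for all $k,l$. This is \eqref{E:flex}, so all $c_i$ vanish by Lemma \ref{L:infinitesimal}, a contradiction.
\end{proof}

\subsection{Complex Continuation}

Let $\fM$ be the field of quotients of entire functions of finite order on $\cplx^d$. It is closed under differentiation.

\begin{lemma} \label{L:growth}
Let $h$ be a germ of a holomorphic function on $\cplx^d$. If $h$ and $e^h$ are algebraic over $\fM$, then $h$ is integral over the polynomial ring $\cplx[x]$.
\end{lemma}

\begin{proof}
Off the zero set of some entire function $b\not\equiv0$, $h$ continues along all paths and has finitely many branches $h_1,\dots,h_m$. Take an equation for $e^h$ whose coefficients are entire of finite order, and let $a$ be its leading coefficient. For some $N$, all branches satisfy
\begin{equation} \label{E:branches}
\log|a(x)|+\operatorname{Re}h_k(x)\leq N(1+\|x\|)^N .
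\end{equation}
Place the origin where $ab\neq0$ and consider any complex line through it. At the zeros of $b$ on this line the branches have Puiseux expansions, and \eqref{E:branches} rules out negative powers. Hence $\max_k\operatorname{Re}h_k$ is subharmonic on the line. By the minimum modulus theorem \cite[Chapter I, Theorem 11]{levin}, for each $r\geq1$ there is a circle about the origin, of radius between $r$ and $2r$, on which $\log|a|\geq-c\,r^N$. The constant does not depend on $r$ or on the line. By the maximum principle, $\operatorname{Re}h_k\leq A-1$ for $\|x\|\leq r$, where $A=c'r^N$.

On each disk of radius $r$, the function $\phi=\prod_k(A-h_k)^{1/m}$, formed with principal roots, is single valued and holomorphic, and has positive real part. By Carath\'{e}odory's inequality, $|\phi|\leq3|\phi(0)|=O(A)$ on the disk of radius $r/2$. All factors have modulus at least one, so $|h_k|=O(A^m)$ there. Thus the elementary symmetric functions of $h_1,\dots,h_m$ have polynomial growth on $\cplx^d\setminus\{b=0\}$. They are therefore polynomials.
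\end{proof}

\begin{proof}[Proof of Theorem \ref{T:finite}]
Let $\Psi=\Phi^{-1}$, an isometry from $S_\beta$ to $S_\alpha$. Composition with $\Psi$ carries the invariants $I_k$ and the pairing of $S_\alpha$ to those of $S_\beta$. By Lemma \ref{L:basic}, it maps $\fI$ into $\fM$. By Proposition \ref{P:algebraic}, Lemma \ref{L:growth} applies to $h=v\cdot\Psi$ for each $v\in\Lambda$. Since $\Lambda$ spans $\real^d$, the components of $\Psi$ are integral over $\cplx[x]$.

Now translate $\alpha$ so that $\sum_i y_i=0$, and $\beta$ so that $\Psi(0)=0$. By Lemma \ref{L:basic}, the $S_\beta$-distance from $0$ to $x$ is $O(e^{\|x\|^2})$. Since $S_\alpha(z)=O(e^{-\|z\|^2/4})$, the $S_\alpha$-distance from $0$ to $z$ is at least $c\int_0^{\|z\|}e^{r^2/8}\,dr$. These estimates and the smoothness of $\Psi$ at $0$ yield
\begin{equation} \label{E:linear}
\|\Psi(x)\|\leq c'\|x\|,\qquad x\in\real^d .
\end{equation}

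We next determine the branches of $\Psi$. Equation \eqref{E:isometry} reads
\begin{equation} \label{E:pullback}
S_\beta=\sum_i w_i\,e^{-q_i\circ\Psi}\,Z_i\otimes Z_i,
\end{equation}
where $q_i(z)=\frac12(z-y_i)\cdot(z-y_i)$ and the $Z_i=(D\Psi)^{-1}(\Psi-y_i)$ are non-zero algebraic vector fields. As $S_\beta$ is entire, \eqref{E:pullback} also holds for any other branch $\tilde\Psi$. Exponentials of algebraic functions with non-constant differences are linearly independent over the algebraic functions. (Differentiating a shortest relation would make the exponential of one of the differences algebraic.) So there is a permutation $\pi$ such that each $q_{\pi(i)}\circ\tilde\Psi-q_i\circ\Psi$ is constant. Subtracting these identities from one another shows that $\tilde\Psi=\gamma\circ\Psi$ for a complex affine map $\gamma$. Then each $q_{\pi(i)}\circ\gamma-q_i$ is constant. Comparing quadratic parts and critical points, we see that $\gamma$ has orthogonal linear part and that $\gamma(y_i)=y_{\pi(i)}$. Hence $\gamma$ is real and fixes the origin; that is, $\gamma\in O(d)$.

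Fix a component $\Psi_k$ and form the product over all branches,
\[
\prod_\gamma\big(\lambda-(\gamma\Psi(x))_k\big)=\lambda^m+a_1(x)\lambda^{m-1}+\dots+a_m(x).
\]
The $a_j$ are single valued and integral over $\cplx[x]$, so they are polynomials. By \eqref{E:linear}, $a_j(x)=O(\|x\|^j)$ on all of $\real^d$, so $a_j$ is homogeneous of degree $j$. It follows that, for fixed $x$, the continuous function $s\mapsto\Psi_k(sx)/s$, $s>0$, takes finitely many values. It is thus constant, equal to its limit $D\Psi_k(0)x$. Therefore $\Psi$ is linear.

Let $\Psi(x)=Ax$ and $B=(A^TA)^{-1}$. The Fourier transform of \eqref{E:pullback} is
\begin{equation} \label{E:fourier}
(I-\xi\otimes\xi)\,e^{-\|\xi\|^2/2}\,\widehat\beta(\xi)=\sqrt{\det B}\,(B-B\xi\otimes B\xi)\,e^{-\xi\cdot B\xi/2}\,\widehat{\Phi_\ast\alpha}(\xi).
\end{equation}
At $\xi=0$ this gives $B=\mu I$ for some $\mu>0$. For small $\xi\neq0$, the ratio of the eigenvalues along $\xi$ and $\xi^\perp$ gives $1-\|\xi\|^2=1-\mu\|\xi\|^2$. So $A$ is orthogonal, and \eqref{E:fourier} shows that $\beta=\Phi_\ast\alpha$.
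\end{proof}

\section{Generic Rigidity and Stability} \label{S:generic}

Because Theorem \ref{T:finite} allows an arbitrary competitor, it passes from finite datasets to generic measures.

\begin{theorem}[Generic Rigidity] \label{T:generic}
Rigid measures form a residual subset of each of the following spaces: the probability measures on $\real^d$ with the weak topology; the Wasserstein space $(\mathcal P_p(\real^d),W_p)$, for $1\leq p<\infty$; and the probability measures on a compact set that is not contained in a hyperplane, with the weak topology.
\end{theorem}

For $j\in\mathbb N$, let $\mathcal F_j$ be the set of positive measures $\mu$ of mass at most $j$ such that
\[
\int_{\|y\|\leq j}(p_0+p\cdot y)^2\,\mu(dy)\geq\frac{p_0^2+\|p\|^2}{j},\qquad p_0\in\real,\ p\in\real^d .
\]
These sets increase, their union is the set of full measures, and each is compact for vague convergence. The bounds of Lemma \ref{L:basic} are uniform on $\mathcal F_j$. The map $(\mu,t)\mapsto S_\mu(\cdot,t)$ is continuous from $\mathcal F_j\times(0,\infty)$ to $C^\infty_{\rm loc}$, because the integrand and its derivatives vanish at infinity.

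\begin{proof}[Proof of Theorem \ref{T:generic}]
Let $\mathcal N_j$ be the set of probability measures $\alpha\in\mathcal F_j$ for which there are $t\in[1/j,j]$, $\beta\in\mathcal F_j$ and an isometry $\Phi$ from $S_\alpha(\cdot,t)$ to $S_\beta(\cdot,t)$ with
\[
\Phi(0)=0\quad\text{and}\quad\max_{\|x\|\leq j}\|D\Phi^TD\Phi-I\|\geq1/j .
\]
By \eqref{E:isometry} and Lemma \ref{L:basic}, these maps and their inverses have locally uniformly bounded first derivatives. The transformation law for Christoffel symbols then bounds their higher derivatives. By the Arzel\`{a}--Ascoli theorem, $\mathcal N_j$ is weakly closed. So is the set $\mathcal N_0$ of probability measures that are not full.

By Theorem \ref{T:finite}, the $G_\delta$ set complementary to $\bigcup_{j\geq0}\mathcal N_j$ contains all full probability measures with finite support. Its intersection with each of the three spaces is therefore a dense $G_\delta$. If $\alpha$ belongs to it, every isometry $M_\alpha(\sigma)\to M_\beta(\sigma)$ is a rigid motion, since we can arrange $\Phi(0)=0$ by translating $\beta$. Then $S_\beta=S_{\Phi_\ast\alpha}$, and the Fourier transform gives $\beta=\Phi_\ast\alpha$.
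\end{proof}

\begin{corollary}[Stability]
Let $\alpha$ be a rigid probability measure and let $\beta_n$ be probability measures in a fixed $\mathcal F_j$. If, for some $\sigma$ and $x_0$, the spaces $(M_{\beta_n}(\sigma),0)$ converge to $(M_\alpha(\sigma),x_0)$ in the pointed Gromov--Hausdorff sense, then there are rigid motions $\varphi_n$ such that $(\varphi_n)_\ast\beta_n\to\alpha$ weakly.
\end{corollary}

\begin{proof}
Let $\beta\in\mathcal F_j$ be the vague limit of a subsequence. The metrics converge locally uniformly and dominate a fixed multiple of the Euclidean metric, so the pointed limit is also $(M_\beta(\sigma),0)$. Hence $M_\beta(\sigma)$ is isometric to $M_\alpha(\sigma)$, and $\beta$ is congruent to $\alpha$. In particular, $\beta$ has mass one and the subsequence converges weakly. Thus the Prokhorov distance from $\beta_n$ to the congruence class of $\alpha$ tends to zero.
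\end{proof}

\section{Rigidity Across Scales} \label{S:scales}

Theorem \ref{T:generic} says nothing about any particular continuous distribution, such as the uniform measure on a given submanifold. The next result covers all distributions with light tails.

\begin{theorem}[Multiscale Rigidity] \label{T:scales}
Let $\alpha$ and $\beta$ be full probability measures with finite moments of all orders. Suppose that the set of scales $\sigma$ at which $M_\alpha(\sigma)$ and $M_\beta(\sigma)$ are isometric has an accumulation point in $(0,\infty]$. Then there is a rigid motion $\varphi$ such that $\varphi_\ast\alpha$ and $\beta$ have the same moments. In particular, if $\int e^{\epsilon\|y\|}\alpha(dy)<\infty$ for some $\epsilon>0$, then $\beta=\varphi_\ast\alpha$.
\end{theorem}

No relation between the isometries at different scales is assumed. The last assertion holds because a measure with an exponential moment is determined by its moments. In this section $\alpha$ and $\beta$ are as in the theorem and have mean zero.

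\subsection{Curvature Estimates}

Let $R(x,t)$ be the scalar curvature of $S=S_\alpha(\cdot,t)$, and put
\[
s=t\|x\|^2/2,\qquad h(s)=e^{-s}\left(d+2(d+1)s+(d-2)s^2\right).
\]

\begin{lemma} \label{L:curvature}
\hfill
\begin{itemize}
\item[(i)] For each $j\geq0$ and $T>0$, $(t\partial_t)^jR\to0$ as $s\to\infty$, uniformly in $0<t\leq T$.
\item[(ii)] As $t\to0$, uniformly for bounded $s$,
\begin{align*}
R&=-(d-1)h(s)+O\big(t(1+\|x\|)\big),\\
S(dR,dR)^{1/2}&=2(d-1)e^{-s/2}s\,|h'(s)|+o(1).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $(x,t)$ and an integer $N$, and let $r=1+\sqrt t\,\|x\|$. We use the chart $\xi\mapsto x+z$, where $z=S(x,t)^{1/2}\xi$, and allow complex $\xi$ and $t'$ with $\|\xi\|\leq r^N$ and $|t'/t-1|\leq r^{-3}$. If $p,q$ are unit covectors for $S(x,t)$ and $\ell_p=p\cdot(x-y)$, then $|p\cdot z|\leq r^N$ and
\[
S(x+z,t')(p,q)=\int(\ell_p+p\cdot z)(\ell_q+q\cdot z)\,e^{-t'(x+z-y)\cdot(x+z-y)/2}\,\alpha(dy).
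\]
Both $\int e^{-t\|x-y\|^2/2}\alpha(dy)$ and $t\tr S(x,t)$ are at most a constant times $e^{-t\|x\|^2/16}+\alpha\{\|y\|\geq\|x\|/2\}$. They are thus $O(r^{-k})$ for every $k$, and so is $\sqrt t\,\|z\|$. On the set $\sqrt t\,\|x-y\|\leq4r$, the exponent differs by $O(1/r)$ from its value at $z=0$, $t'=t$. By the Cauchy--Schwarz inequality, this part of the integral changes by $o(1)$. On the complement, the exponential has modulus at most $e^{-4r^2}$ for large $r$, whereas $\int\ell_p^2\,d\alpha=O(e^{r^2})$ by Lemma \ref{L:basic}. So this part is $o(1)$. Thus, in the chart, the tensor tends to the identity uniformly on the complex domain. Cauchy's estimates give $(t\partial_t)^jR=O(r^{3j-2N})$, and we take $N$ large.

(ii) Write $S=e^{-s}A$, where
\[
A(x)=\int(x-y)\otimes(x-y)\,e^{t\,x\cdot y-t\|y\|^2/2}\,\alpha(dy).
\]
Let $S_0$ be as in Example \ref{E:hyperbolic} and use the chart $x+S_0(x)^{1/2}\xi$, with $\xi$ complex and $\|\xi\|\leq1/5$. In this chart, $S_0$ is within $1/2$ of the identity, $s$ is bounded, and the real part of the exponent in $A$ is bounded above. Also, $|\ell_p|=O(1+\|y\|)$ for unit covectors of $S_0(x)$. Hence $A-S_0=O(t(1+\|x\|))$ in the chart. By Cauchy's estimates, $R$ and $dR$ agree with the corresponding quantities for $e^{-s}S_0$ up to an error of this size. The scalar curvature of $e^{-s}S_0$ is
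\[
-(d-1)e^{-s}\left(d+\Delta_0s+\tfrac{d-2}{4}S_0(ds,ds)\right),
\]
where $\Delta_0$ is the hyperbolic Laplacian. Since $\Delta_0x_i=d\,x_i$, we have $\Delta_0s=2(d+1)s+t\tr C$. Moreover, $S_0(ds,ds)=4s^2+t^2\,x\cdot Cx$. Both formulas follow.
\end{proof}

\begin{proposition} \label{P:continuation}
If the set of $t$ for which $S_\alpha(\cdot,t)$ and $S_\beta(\cdot,t)$ are isometric has an accumulation point in $(0,\infty)$, then it is all of $(0,\infty)$.
\end{proposition}

\begin{proof}
By connectedness, it suffices to show that the set contains a neighborhood of each accumulation point $t_0$. The analytic functions $R_\alpha$ and $R_\beta$ of $(x,t)$ are non-zero by Lemma \ref{L:curvature}(ii). Divide them by the largest power of $t-t_0$ that divides both, and let $\chi_\alpha,\chi_\beta$ be the squares of the quotients. By Lemma \ref{L:curvature}(i), they tend to zero as $\|x\|\to\infty$, uniformly for $t$ near $t_0$. We may assume that $\chi_\alpha(\cdot,t_0)\not\equiv0$.

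Choose a common regular value $c$ of $\chi_\alpha(\cdot,t_0)$ and $\chi_\beta(\cdot,t_0)$ with $0<c<\max\chi_\alpha(\cdot,t_0)$. These conditions persist for $t$ in an interval $J$ about $t_0$. The compact domains $\Omega_\alpha(t)=\{\chi_\alpha\geq c\}$ and $\Omega_\beta(t)=\{\chi_\beta\geq c\}$ then have analytic boundaries that move analytically with $t\in J$.

Take any polynomial in the components of the curvature tensor and its covariant derivatives, and integrate it over all orthonormal frames above $\Omega_\alpha(t)$, using Riemannian volume and Haar measure. The result is analytic on $J$. It equals the corresponding integral for $\beta$ whenever $t\neq t_0$ and the metrics are isometric, hence for all $t\in J$. By the Weierstrass theorem, the components up to any fixed order have the same distribution for the two metrics. Given a frame above an interior point of $\Omega_\alpha(t)$, some frame above $\Omega_\beta(t)$ thus matches it up to that order. By compactness, some frame matches it to all orders, and Remark \ref{R:analytic}(ii) applies.
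\end{proof}

\subsection{Deformations of Hyperbolic Space}

The next lemma restricts the polynomial deformations of $S_0=C+x\otimes x$ that come from changes of coordinates.

\begin{lemma} \label{L:trivial}
Let $Y$ be a smooth vector field on $\real^d$ such that $T=\lie_YS_0$ is a polynomial of degree at most $k$, where $k\geq1$. Then its homogeneous part $T_k(x)$ of degree $k$ vanishes on $x^\perp\times x^\perp$. If $k=2$, then $T_2=x\odot Kx$ for a matrix $K$ with $KC+CK^T=0$.
\end{lemma}

\begin{proof}
After a linear change of coordinates, $C=I$. In polar coordinates $x=r\vartheta$ we have $S_0=(1+r^2)\,\partial_r\otimes\partial_r+r^{-2}G$, where $G$ is the inverse of the round metric. Write $Y=\eta\,\partial_r+Z$, with $Z$ a family of vector fields on the unit sphere. The components of $T$ are
\begin{gather*}
T^{rr}=-2\omega^3\,\partial_r(\eta/\omega),\qquad T^{r\vartheta}=-\omega^2\,\partial_rZ-r^{-2}\nabla_\vartheta\eta,\\
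r^2T^{\vartheta\vartheta}=\lie_ZG-2(\eta/r)\,G,
\end{gather*}
where $\omega^2=1+r^2$. We have $T^{rr}=O(r^k)$ and $T^{r\vartheta}=O(r^{k-1})$. Integrating the first two equations shows that $\eta/r$, $Z$ and their angular derivatives are $O(r^{k-2}+\log r)$ as $r\to\infty$. So the restriction $r^2T^{\vartheta\vartheta}$ of $T$ to $x^\perp$ is $o(r^k)$, which is the first claim.

If $k=2$, the polynomial $T_2(x)(p,p)$ is therefore divisible by $p\cdot x$; that is, $T_2=x\odot Kx$. The same integration now shows that $\eta/r$ and $Z$ agree with the corresponding components of $-\frac12(\log r)Kx$, up to terms that are bounded together with their angular derivatives. Hence the restriction of $T$ to $\vartheta^\perp$ equals that of $\frac12(\log r)(K+K^T)+O(1)$. It is a polynomial in $r$, so $K+K^T$ vanishes on every $\vartheta^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:scales}]
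By Proposition \ref{P:continuation}, there are $t_n\to0$ and isometries $\Phi_n$ from $S_\alpha(\cdot,t_n)$ to $S_\beta(\cdot,t_n)$. We pass to subsequences freely and often write $t$ for $t_n$. Estimates for maps and tensors are meant in $C^\infty_{\rm loc}$.

\smallskip\noindent
\emph{Step 1: the limit of $\Phi_n$.} Let $s_n=t\|\Phi_n(0)\|^2/2$. At $\Phi_n(0)$, the scalar curvature of $S_\beta$ is $-d(d-1)+O(t)$ and the norm of its differential tends to zero. By Lemma \ref{L:curvature}, $s_n$ is bounded, and any limit $s$ satisfies $h(s)=d$ and $s\,h'(s)=0$. Now $h(0)=d$, and $h'(s)=e^{-s}(d+2-6s-(d-2)s^2)$ has a single positive zero, at which $h>d$. So $s_n\to0$. Since $h'(0)\neq0$, Lemma \ref{L:curvature}(ii) gives $s_n=O(t(1+\|\Phi_n(0)\|))$. Hence $\Phi_n(0)$ is bounded, and $\Phi_n$ converges to a map of the form \eqref{E:lorentz}. Comparing scalar curvatures to first order in $t$, we get
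\[
\|Lx+\omega(x)b\|^2=\|x\|^2+O(1+\|x\|),\qquad x\in\real^d .
\]
The odd part gives $L^Tb=0$, so $b=0$, and then $L$ is orthogonal. After rotating $\beta$, we have $\Phi_n\to\mathrm{id}$, and $\alpha$ and $\beta$ have the same covariance $C$. We assume that some moment of order $k_0\geq3$ differs and derive a contradiction.

\smallskip\noindent
\emph{Step 2: normalization.} Consider the homogeneous polynomials
\[
p_k(x;t)=\frac1{k!}\int\big(x\cdot(y-m)\big)^k\,e^{-t\|y-m\|^2/2}\,\alpha(dy),
\]
where $m=m(t)$ is determined by $p_1=0$ and $m(0)=0$. By the implicit function theorem, $m$ and the $p_k$ are smooth for small $t\geq0$. With $p_{-1}=0$, differentiation gives
\begin{equation} \label{E:evolution}
\partial_tp_k=-\tfrac12\Delta p_{k+2}-(\dot m\cdot x)\,p_{k-1}+t\,\dot m\cdot\nabla p_{k+1}.
\end{equation}
If the origin is moved to $m$, then
\begin{equation} \label{E:expansion}
S_\alpha=e^{-t\|x\|^2/2}\sum_{k\leq k_0}\left(t^{k-2}\nabla^2p_k-2t^{k-1}x\odot\nabla p_k+t^kp_k\,x\otimes x\right)+O(t^{k_0-1}).
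\end{equation}
The same holds for $\beta$. For each $n$, translate both measures in this way, and rotate $\beta$ so that $D\Phi_n(0)$ is symmetric and positive definite. These motions tend to the identity. Let $b_n=\Phi_n(0)$, $C_n=\nabla^2p_2^\alpha$, $C_n'=\nabla^2p_2^\beta$ and $\delta_k=p_k^\beta-p_k^\alpha$, all evaluated at $t_n$, and put
\[
\nu=|\delta_0|+t\|b_n\|+t\|C_n'-C_n\|+\sum_{k=3}^{k_0}t^{k-2}\|\delta_k\| .
\]
Since $\delta_{k_0}$ has a non-zero limit, $c\,t^{k_0-2}\leq\nu\leq c'\,t$. We may assume that
\[
\frac{\delta_0}{\nu}\to a,\quad\frac{t\,b_n}{\nu}\to b,\quad\frac{t(C_n'-C_n)}{\nu}\to B,\quad\frac{t^{k-2}\delta_k}{\nu}\to f_k\quad(3\leq k\leq k_0).
\]
These limits cannot all be zero, and we shall show that they are. Let $f=\sum f_k$. By \eqref{E:expansion},
\begin{align*}
S_\alpha&=C_n+x\otimes x+t\,S_1+o(t),\\
S_\beta-C_n'&=S_\alpha-C_n+\nu\,\dot S+o(\nu),
\end{align*}
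where
\begin{align*}
S_1&=-\tfrac12\|x\|^2S_0-\tfrac12(\tr C)\,x\otimes x-2\,x\odot Cx+\nabla^2p_3^\alpha(x;0),\\
\dot S&=a\,x\otimes x-\tfrac12\|x\|^2B-2\,x\odot Bx+\nabla^2f .
\end{align*}

\smallskip\noindent
\emph{Step 3: the linearized equation.} Let $H_n$ be the isometry \eqref{E:lorentz} from $C_n+x\otimes x$ to $C_n'+x\otimes x$ with $H_n(0)=b_n$ and $DH_n(0)$ symmetric and positive definite. Then $H_n\to\mathrm{id}$ and
\[
t\,(H_n-\mathrm{id})/\nu\to X=Px+\omega b,\qquad P=P^T,\quad PC+CP=B .
\]
Since $H_n$ matches the hyperbolic parts exactly, $H_n^\ast S_\beta-S_\alpha=\nu T+o(\nu)$, where $T=\dot S+\lie_XS_1$.

The map $H_n^{-1}\circ\Phi_n$ is an isometry from $S_\alpha$ to $H_n^\ast S_\beta$ that fixes the origin. Its derivative there is $I+O(\nu)$, because $D\Phi_n(0)$ is the positive symmetric solution $L$ of
\[
LC_nL=S_\beta(b_n)=C_n'+b_n\otimes b_n+O(t\|b_n\|).
\]
Expressing this isometry through the two exponential maps at the origin, we see that it equals $\mathrm{id}+O(\nu)$. Dividing \eqref{E:isometry} by $\nu$ and passing to the limit, we obtain $T=\lie_YS_0$ for some smooth vector field $Y$.

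Let $\mathcal R$ be the linearization of scalar curvature at $S_0$. It is a differential operator with rational coefficients, and $\mathcal R(T)=0$ because $S_0$ has constant curvature. As $\omega b$ is a Killing field, $\mathcal R(\lie_{\omega b}S_1)=\omega\,b\cdot\nabla\mathcal R(S_1)$. The rest of $T$ is polynomial and $\omega$ is not rational, so $b\cdot\nabla\mathcal R(S_1)=0$. By Lemma \ref{L:curvature}(ii), $\mathcal R(S_1)=-\frac12(d-1)(d+2)\|x\|^2+O(1+\|x\|)$, which is constant on no line. Hence $b=0$.

It follows that
\[
T=\nabla^2f+a\,x\otimes x-(x\cdot Px)S_0-4\,x\odot CPx+E,
\]
where $E=\lie_{Px}\nabla^2p_3^\alpha(x;0)$ is linear in $x$. For $V=(x\cdot Px)\,x$ we have
\[
\lie_VS_0=-4(x\cdot Px)\,x\otimes x-2(x\cdot Px)\,C-4\,x\odot CPx .
\]
Thus, Lemma \ref{L:trivial} applies to
\begin{equation} \label{E:reduced}
T-\tfrac14\lie_VS_0=\nabla^2f+a\,x\otimes x-\tfrac12(x\cdot Px)\,C-3\,x\odot CPx+E .
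\end{equation}

\smallskip\noindent
\emph{Step 4: if $k\geq3$, $k\neq4$ and $\nabla^2f_k(x)$ vanishes on $x^\perp\times x^\perp$, then $f_k=0$.} The restriction $\phi$ of $f_k$ to the unit sphere has Hessian equal to $-k\phi$ times the metric. Taking the trace and the divergence gives $(d-2)(k-1)\,d\phi=0$. This settles the case $d\geq3$.

If $d=2$ and $f_k\neq0$, then $k=l^2$ for an integer $l\geq3$, and $f_k$ is a combination of $r^ke^{\pm il\vartheta}$. In particular, $\Delta^2f_k$ has a non-zero coefficient of $r^{k-4}e^{il\vartheta}$. Denote by $[\,\cdot\,]$ the extraction of this coefficient. Keep the rotation of $\beta$ chosen for the index $n$ fixed, let $t$ vary, and put $\psi_n(t)=[\delta_{k-4}]$. Then $\psi_n$ is a linear combination, with bounded coefficients, of two smooth functions that do not depend on $n$. This implies
\begin{equation} \label{E:wronski}
t^2|\psi_n''|\leq c\,\big(|\psi_n|+t|\psi_n'|\big)+O(t^N)\quad\text{for every }N .
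\end{equation}
Indeed, modulo functions that vanish to infinite order at $0$, the span has a basis of at most two elements with distinct orders of vanishing. The sizes of the two components are then controlled by $\psi_n$ and $t\psi_n'$, through a matrix that tends to an invertible Vandermonde matrix.

The case $k=1$ of \eqref{E:evolution} expresses $\dot m$ as a smooth function of $t,p_0,p_2,p_3$. Hence $\partial_tp_{k-4}$ is a universal smooth function of $t,p_0,\dots,p_{k-2}$, and $\partial_t^2p_{k-4}-\frac14\Delta^2p_k$ is one of $t,p_0,\dots,p_{k-1}$. For $3\leq j\leq k_0$, all of $\delta_0,\dots,\delta_j$ are $O(\nu t^{2-j})$. So, at $t_n$,
\[
\psi_n=O(\nu t^{6-k}),\quad\psi_n'=O(\nu t^{4-k}),\quad\psi_n''=\tfrac14[\Delta^2\delta_k]+O(\nu t^{3-k}).
\]
By \eqref{E:wronski}, $[\Delta^2\delta_k]=O(\nu t^{3-k})$. Thus $[\Delta^2f_k]=0$, a contradiction.

\smallskip\noindent
\emph{Step 5: the terms of low degree.} Lemma \ref{L:trivial}, \eqref{E:reduced} and Step 4 show that $f$ has degree at most four. The case $k=2$ of the lemma then gives
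\[
\nabla^2f_4=\tfrac12(x\cdot Px)\,C+x\odot Nx,\qquad N=3CP-aI+K,\quad KC+CK^T=0 .
\]
Take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, so that $K_{ii}=0$. For $i\neq j$, the coefficients of $x_i$ and $x_j$ in the identity $\partial_j(\nabla^2f_4)_{ii}=\partial_i(\nabla^2f_4)_{ij}$ yield
\begin{equation} \label{E:curl}
\lambda_iP_{ij}=N_{ji}-N_{ij},\qquad 2\lambda_iP_{jj}=N_{ii}+N_{jj}.
\end{equation}
Interchanging $i$ and $j$, we find $P_{ij}=0$ and $\lambda_iP_{jj}=\lambda_jP_{ii}$. So $P=\rho\,C$ for some $\rho\in\real$, and
\begin{equation} \label{E:sign}
a=\tfrac12\rho\,(3\lambda_1^2-2\lambda_1\lambda_2+3\lambda_2^2),\qquad\tr B=2\rho\tr C^2 .
\end{equation}
Both have the sign of $\rho$. On the other hand, $\delta_0(t)$ is a smooth function that is not affected by the rotations, and $\delta_0(0)=0$. By \eqref{E:evolution}, $t\,\delta_0'/\nu\to-\frac12\tr B$. If $\delta_0$ vanishes to infinite order at $0$, then $\tr B=0$. If it vanishes to order $j\geq 1$, then $\tr B=-2ja$. In either case \eqref{E:sign} forces $\rho=0$.

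Thus $a$, $P$, $B$ and $E$ vanish. By \eqref{E:curl}, $K=N$ is symmetric, so $KC+CK=0$ gives $K=0$ and $f_4=0$. Now \eqref{E:reduced} equals $\nabla^2f_3$, and Lemma \ref{L:trivial} with Step 4 gives $f_3=0$. All the limits of Step 2 vanish, which is the required contradiction.
\end{proof}

\section{Concluding Remarks} \label{S:summary}

We have shown that the notion of shape suggested in \cite{dmm} coincides with Euclidean congruence in three situations: for all full finite datasets at any one scale, for generic probability measures at any one scale, and for all full measures with an exponential moment along any infinite set of scales bounded away from zero. In the first two, the competing measure is arbitrary and every isometry is a rigid motion. The restriction $d\geq2$ and the presence of a window are both necessary.

We have not proved that every full measure is rigid. Theorem \ref{T:scales} leaves room for isolated scales at which two non-congruent measures with infinite support have isometric manifolds, and it does not separate measures with the same moments. We know of no example of an isometry between the manifolds of non-congruent measures. Our stability result is qualitative, and an explicit modulus of continuity would be useful in applications. The proofs also depend on the analyticity of the Gaussian kernel, so compactly supported windows will require other methods.

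\end{document}
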